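\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ppow}{P_{\mathrm{pow}}}
\newcommand{\Pmon}{P_{\mathrm{mon}}}
\newcommand{\Pall}{P_{\mathrm{all}}}

\title{The Accuracy Cost of Delay in Differentially Private Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much accuracy a communication delay $d$ costs when agents protect their whole initial histories during consensus. We study the protocol of Wang, Zong, Wang, and Zhang on a fixed strongly connected digraph. All agents share one deterministic gain sequence, and messages carry independent Laplace noise whose scale may depend on the agent and on time. The price of a class of gains is the infimum of the variance of the consensus value at a given infinite-horizon privacy level, divided by the variance of one-shot perturbation. For power-law gains with exponent at most one, the price has order $d$. For nonincreasing gains it has order $d^{3/7}+\eta^{4/3}d$, where $\eta$ is the relative dispersion of the in-degrees. The constants in both statements depend only on the ratio of the extreme in-degrees. When all in-degrees are equal, the price of nonincreasing gains is asymptotic to $C_*d^{3/7}$ with an explicit $C_*\approx7.524$, and it drops to one if only the state at time zero is protected. For unrestricted gains, Chebyshev pulses keep the price below an absolute constant for every such graph and every delay.
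\end{abstract}

\section{Introduction}

Consensus protocols let the agents of a multi-agent system agree on a value by exchanging messages with their neighbors. Two features of real networks complicate this task. Messages arrive late \cite{OM}, and they reveal the data of their senders. Differential privacy addresses the second problem by adding noise, which makes the final value random. A designer therefore wants to know the smallest error that is compatible with a given privacy level.

Differentially private consensus was introduced in \cite{HMD}. For undirected networks without delay, Nozari, Tallapragada, and Cort\'es \cite{NTC} optimized a family of algorithms with geometrically decaying noise. They found that it is best to perturb each initial state once. That scheme requires an agent to add the noise to its own state. A second line of work perturbs only the messages and controls the noise by a decreasing gain, as in stochastic approximation \cite{LZ,WKZ}. Protocols of this kind are also relevant when the noise comes from the channel \cite{MSLC}.

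Wang, Zong, Wang, and Zhang \cite{WZWZ} extended the second approach to a delay $d$. They observed that the private datum is then a history of $d+1$ states, and they designed power-law gains that give both consensus and infinite-horizon privacy for this history. Another version of their preprint \cite{WZWZb} adds an exact expression and a universal lower bound for the error. It also points out that delay degrades accuracy through the extra noise needed to protect the history.

This leaves a natural question: \emph{how does the best attainable error depend on the delay?} To our knowledge it has not been studied. We answer it for the protocol of \cite{WZWZ} on strongly connected digraphs, optimizing over both the gain and the noise scales. The error is measured in units of the one-shot error $V_0$, and its infimum over a class of gains is called the price of that class. Let $\Lambda$ be the ratio of the largest to the smallest in-degree, and let $\eta\in[0,1)$ be the relative dispersion of the in-degrees, defined in \eqref{eq:eta}.

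Our contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition for privacy of the histories and reduce the design problem to a scalar variational problem (Theorems~\ref{thm:privacy} and~\ref{thm:reduction}). For the power-law gains of \cite{WZWZ}, the price has order $d$, with constants depending only on $\Lambda$ (Theorem~\ref{thm:pow}).

\item For nonincreasing gains, the price has order
\[
d^{3/7}+\eta^{4/3}d ,
\]
again with constants depending only on $\Lambda$ (Theorem~\ref{thm:mon}). If all in-degrees are equal, it is asymptotic to
\[
C_*d^{3/7},\qquad C_*=\frac75\left(\frac{3^6\,5^{17}}{2^{32}}\right)^{1/7}\approx7.524
\]
(Theorem~\ref{thm:sharp}). On such graphs the growth is caused entirely by the protection of the states before time zero (Remark~\ref{rem:history}).

\item For unrestricted gains, the price at any delay is at most the price without delay, and it is bounded by an absolute constant. This holds for any number of agents and any in-degrees, although all agents use the same gain. The price equals one exactly when all in-degrees are equal (Theorem~\ref{thm:all}).
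\end{itemize}

Several tools are borrowed. The consensus criterion and the density of the transcript come from \cite{WZWZ}. In view of \cite{NTC,WZWZb}, we claim no novelty for the error formula or for the bound $V\ge V_0$. Cube-root allocation of a Laplace budget is standard; see \cite{CPSSY}. Separating control actions by idle periods is the act-and-wait idea \cite{IS}, and reciprocal step sizes are used in finite-time consensus \cite{Kib}. The recursive ordering of Chebyshev steps is due to Lebedev and Finogenov \cite{LF}; see also \cite{AGZ}. We use that ordering to bound the sum of the $2/3$ powers of the increments of an iteration, which is the quantity that governs the error here.

In what follows, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual $\ell^1$ and $\ell^\infty$ norms. The Laplace law $\mathrm{Lap}(0,b)$ has density $e^{-|z|/b}/(2b)$ and variance $2b^2$. Intervals of time indices contain only integers. Empty sums are zero and empty products are one.

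\section{Preliminaries and problem formulation}

This section fixes the model and states the scalar estimates on which the results rest. Two of the lemmas are proved in Appendices A and B.

\subsection{Graph theory}

Throughout, the graph is a strongly connected weighted digraph on $N\ge2$ agents. Its adjacency matrix $A=[a_{ij}]$ is nonnegative with zero diagonal, and $a_{ij}>0$ means that Agent $i$ hears Agent $j$. The in-degrees are $\kappa_i=\sum_ja_{ij}>0$, and the Laplacian is $L=\mathrm{diag}(\kappa_i)-A$. There is a unique probability vector $\pi$ with $\pi^\top L=0$, and its entries are positive. Put
\begin{equation}\label{eq:eta}
\omega_j=\frac{\pi_j^2}{\sum_i\pi_i^2},\qquad
\Lambda=\frac{\kappa_{\max}}{\kappa_{\min}},\qquad
\eta^2=\min_{m\in\mathbb R}\sum_j\omega_j(1-m\kappa_j)^2
=\frac{\mathrm{Var}_\omega(\kappa)}{\sum_j\omega_j\kappa_j^2}.
\end{equation}
The graph is called \emph{regular} if all in-degrees are equal, that is, if $\eta=0$.

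\subsection{Problem formulation}

Agent $i$ has a state $x_i(k)\in\mathbb R^n$ and a deterministic initial history $H_i=\{x_i(r)\}_{r=-d}^0$. For $k\ge0$, the protocol of \cite{WZWZ} is
\begin{equation}\label{eq:protocol}
\theta_j(k)=x_j(k-d)+w_j(k),\qquad
x_i(k+1)=x_i(k)+c(k)\sum_ja_{ij}\bigl(\theta_j(k)-x_i(k-d)\bigr).
\end{equation}
All noise coordinates are independent, and those of $w_j(k)$ have law $\mathrm{Lap}(0,b_j(k))$. A \emph{design} consists of public deterministic sequences $c(k)\ge0$ and $b_j(k)>0$.

\begin{definition}
Two global histories are \emph{adjacent} if they differ for only one agent $j$, and the differences $e(r)$ of its states satisfy $\sum_{r=-d}^0\|e(r)\|_1\le\Delta_H$. A design is \emph{$\varepsilon$-differentially private} if the laws of the transcript $(\theta_j(k))_{j,k}$ satisfy $\mathbb P^a(\mathcal O)\le e^\varepsilon\mathbb P^b(\mathcal O)$ for all adjacent histories $H^a,H^b$ and all measurable sets $\mathcal O$.
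\end{definition}

\begin{definition}
Fix $\varepsilon,\Delta_H>0$. A design is \emph{admissible} if it is $\varepsilon$-differentially private and achieves mean square strong consensus. The latter means that, for every history, all $x_i(k)$ converge in mean square to one random vector $x^*$. The \emph{error} of the design and the \emph{one-shot error} are
\[
V=\mathbb E\Bigl\|x^*-\sum_j\pi_jx_j(0)\Bigr\|^2,\qquad
V_0=\frac{2n\Delta_H^2}{\varepsilon^2}\sum_j\pi_j^2 .
\]
The \emph{price} of a class of gains is the infimum of $V/V_0$ over all admissible designs with gain in that class.
\end{definition}

Thus $V_0$ is the error obtained by adding $\mathrm{Lap}(0,\Delta_H/\varepsilon)$ noise once to every coordinate of each $x_j(0)$ and then averaging exactly. We consider three prices:
\begin{itemize}
\item $\Ppow(d)$, for the gains $c(k)=a_1(k+a_2)^{-\beta}$ with $a_1,a_2>0$ and $0\le\beta\le1$;
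\item $\Pmon(d)$, for all nonincreasing gains;
\item $\Pall(d)$, for all nonnegative gains.
\end{itemize}
Consensus of our designs will follow from a known criterion.

\begin{lemma}[{\cite[Theorem 3.6]{WZWZ}}]\label{lem:consensus}
Suppose that, for some $k_0$, the number $\bar c=\sup_{k\ge k_0}c(k)$ satisfies $2\,\mathrm{Re}\,\lambda>(2d+1)|\lambda|^2\bar c$ for every nonzero eigenvalue $\lambda$ of $L$. If $\sum_kc(k)=\infty$ and $\sum_kc(k)^2\max_jb_j(k)^2<\infty$, then all states converge to a common limit in mean square and almost surely.
\end{lemma}

Since the nonzero eigenvalues of $L$ have positive real parts, the first hypothesis holds whenever $c(k)\to0$.

\subsection{Fundamental solutions for delayed difference equations}

For a nonnegative sequence $\mu=(\mu_k)_{k\ge0}$, consider
\begin{equation}\label{eq:scalar}
y(k+1)=y(k)-\mu_ky(k-d),\qquad k\ge0 .
\end{equation}
For $-d\le r\le0$, let $\Gamma_r$ be the solution whose history equals one at time $r$ and zero at the other times. Define
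\begin{equation}\label{eq:F}
F_d(\mu)=\inf\Bigl\{\sum_{k\ge0}\mu_k^2s_k^2:\ s_k>0,\ \
\max_{-d\le r\le0}\sum_{k\ge0}\frac{|\Gamma_r(k-d)|}{s_k}\le1\Bigr\}.
\end{equation}
A single constraint of this type can be optimized explicitly.

\begin{lemma}\label{lem:holder}
For any index set $I$ and any numbers $E_k\ge0$,
\[
\inf\Bigl\{\sum_{k\in I}\mu_k^2s_k^2:\ s_k>0,\ \sum_{k\in I}\frac{E_k}{s_k}\le1\Bigr\}
=\Bigl(\sum_{k\in I}(\mu_kE_k)^{2/3}\Bigr)^3 .
\]
The infimum is attained if it is finite and all $\mu_kE_k$ are positive.
\end{lemma}

\begin{proof}
The lower bound is H\"older's inequality for $(\mu_kE_k)^{2/3}=(\mu_k^2s_k^2)^{1/3}(E_k/s_k)^{2/3}$. Suppose that $S=\sum_I(\mu_kE_k)^{2/3}$ is finite. If all terms are positive, equality holds for $s_k=S(E_k/\mu_k^2)^{1/3}$. Otherwise, first increase the vanishing $\mu_k$ and $E_k$ so that $S$ grows by an arbitrarily small amount.
\end{proof}

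In particular, every $(s_k)$ that is feasible in \eqref{eq:F} satisfies
\begin{equation}\label{eq:variation}
\sum_{k\in I}\mu_k^2s_k^2\ \ge\ \Bigl(\sum_{k\in I}|\Gamma_r(k+1)-\Gamma_r(k)|^{2/3}\Bigr)^3
\quad\text{for all $r$ and $I$.}
\end{equation}
The next lemma collects the lower bounds. It uses the function
\[
\phi(\sigma)=\int_0^1(z+\sigma)^{-1/3}\,dz,
\]
which satisfies $\phi(\sigma)^3\ge1/(1+\sigma)$ and $\phi(\sigma)\to3/2$ as $\sigma\to0$.

\begin{lemma}\label{lem:lower}
Suppose that $\sum_k\mu_k=\infty$ and $F=F_d(\mu)<\infty$. Then $\Gamma_r(k)\to0$ for every $r$, and
\begin{equation}\label{eq:low1}
F\ge1,\qquad F\ge\frac1{\sup_{k\ge d}\mu_k}.
\end{equation}
Suppose in addition that $d\ge1$ and that $\mu$ is nonincreasing, and put $\nu=\mu_{2d}>0$. Then
\begin{equation}\label{eq:low2}
F\ge\Bigl(\sum_{k=d}^{2d-1}\mu_k^{2/3}\Bigr)^3+\phi\bigl((d+1)\nu\bigr)^3\,\frac{\mu_d^2}{\nu}\ \ge\ d^3\nu^2 .
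\end{equation}
If moreover $d\nu\le1/8$, then with $\zeta=\bigl(8\nu F+64(d\nu)^4\bigr)^{1/2}$,
\begin{equation}\label{eq:low3}
|\Gamma_0(3d)|\le\zeta,\qquad |\Gamma_0(2d)|\le2(\zeta+d\nu).
\end{equation}
\end{lemma}

The gains in our upper bounds all end with a small harmonic tail. Its cost is described by the increasing function
\[
R(\sigma)=(1+4\sigma)^2\Bigl(\sigma+\frac3{2-5\sigma}\Bigr)^3,\qquad R(0)=\frac{27}8,\qquad R(1/8)<28 .
\]

\begin{lemma}\label{lem:tail}
Let $t\ge0$, $\nu>0$, $\sigma=(d+1)\nu\le1/8$, and $0<\tau\le\nu^2$. Suppose that $\mu_k=\nu/(1+\tau(k-t))$ for $k\ge t$. Then there are numbers $G_k>0$, $k\ge t$, with
\[
\Bigl(\sum_{k\ge t}(\mu_kG_k)^{2/3}\Bigr)^3\le\frac{R(\sigma)}\nu ,
\]
such that every solution of \eqref{eq:scalar} satisfies $|y(k-d)|\le G_k\max_{t-d\le i\le t}|y(i)|$ for all $k\ge t$.
\end{lemma}

\section{Privacy analysis}

Lower bounds on the error require a necessary condition for privacy. We first show that the constraint in \eqref{eq:F} is exact. Write $\Gamma_{j,r}$ for the solution $\Gamma_r$ associated with $\mu=\kappa_jc$.

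\begin{theorem}\label{thm:privacy}
A design is $\varepsilon$-differentially private if and only if
\begin{equation}\label{eq:exact}
\Delta_H\sum_{k\ge0}\frac{|\Gamma_{j,r}(k-d)|}{b_j(k)}\le\varepsilon
\qquad\text{for all $j$ and all $-d\le r\le0$.}
\end{equation}
\end{theorem}

\begin{proof}
Given a history $H$ and a transcript, the second equation in \eqref{eq:protocol} determines states $x_i^H(k)$. By the chain rule for densities, the transcript up to time $T$ has density
\[
p^H=\prod_{k=0}^T\prod_i(2b_i(k))^{-n}\exp\Bigl(-\frac{\|\theta_i(k)-x_i^H(k-d)\|_1}{b_i(k)}\Bigr).
\]
Let $H^a$ and $H^b$ be adjacent and differ at Agent $j$. For a common transcript, the states of the other agents coincide. The difference $e=x_j^{H^a}-x_j^{H^b}$ solves \eqref{eq:scalar} with $\mu=\kappa_jc$, so $e(k)=\sum_r\Gamma_{j,r}(k)e(r)$. With $w(k)=\theta_j(k)-x_j^{H^a}(k-d)$, we have
\begin{equation}\label{eq:ratio}
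\log\frac{p^{H^a}}{p^{H^b}}=\sum_{k=0}^T\frac{\|w(k)+e(k-d)\|_1-\|w(k)\|_1}{b_j(k)} .
\end{equation}
Under \eqref{eq:exact}, the triangle inequality bounds \eqref{eq:ratio} by $\varepsilon$. This proves the privacy inequality for events that depend on finitely many times. The monotone class theorem extends it to all events.

Conversely, let the histories differ by $\Delta_H$ in the first coordinate at time $r$, and nowhere else. Consider the event that the first coordinates of $w(k)$ and $e(k-d)$ have a nonnegative product for every $k\le T$. Under $H^a$ it has probability at least $2^{-T-1}$. On this event, \eqref{eq:ratio} equals $\Delta_H\sum_{k\le T}|\Gamma_{j,r}(k-d)|/b_j(k)$. Privacy bounds this number by $\varepsilon$, and $T$ is arbitrary.
\end{proof}

The optimization over the noise scales now separates across the agents.

\begin{theorem}\label{thm:reduction}
Put $\Phi_d(c)=\sum_j\omega_jF_d(\kappa_jc)$. Every admissible design satisfies
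\[
\sum_kc(k)=\infty,\qquad V/V_0\ge\Phi_d(c).
\]
Conversely, suppose that $c(k)\to0$, $\sum_kc(k)=\infty$, and $\Phi_d(c)<\infty$. Then there are admissible designs with gain $c$ whose ratio $V/V_0$ is arbitrarily close to $\Phi_d(c)$. These designs also achieve consensus almost surely.
\end{theorem}

\begin{proof}
Since $\pi^\top L=0$, the vector $\sum_j\pi_jx_j(k)$ has increments $c(k)\sum_j\pi_j\kappa_jw_j(k)$. Under consensus it converges to $x^*$ in mean square. Writing $b_j(k)=\Delta_Hs_{j,k}/\varepsilon$, we obtain
\begin{equation}\label{eq:V}
V=2n\sum_j\pi_j^2\kappa_j^2\sum_kc(k)^2b_j(k)^2
=V_0\sum_j\omega_j\sum_k(\kappa_jc(k))^2s_{j,k}^2 .
\end{equation}
By Theorem~\ref{thm:privacy}, the design is private exactly when each $(s_{j,k})_k$ is feasible for $F_d(\kappa_jc)$. This gives $V/V_0\ge\Phi_d(c)$.

For the converse, choose nearly optimal feasible sequences. Then the right side of \eqref{eq:V} is finite and all $\omega_j\kappa_j$ are positive, so Lemma~\ref{lem:consensus} applies.

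It remains to exclude summable gains. The zero gain does not give consensus. For any other summable gain, there is a time $t$ with $c(t)>0$ and $\|L\|_\infty\sum_{k>t}c(k)\le1/4$. Let $\psi(k)\in\mathbb R^N$ be the coefficient of one coordinate of $w_1(t)$ in the corresponding state coordinates. It vanishes for $k\le t$, and
\[
\psi(t+1)=c(t)(a_{i1})_i,\qquad \psi(k+1)=\psi(k)-c(k)L\psi(k-d)\quad(k>t).
\]
Induction gives $\|\psi(k)-\psi(t+1)\|_\infty\le\frac13\|\psi(t+1)\|_\infty$ for $k>t$. The vector $\psi(t+1)$ is nonzero and its first entry is zero. Hence two fixed entries of $\psi(k)$ always differ by at least $\frac13\|\psi(t+1)\|_\infty$. Since the noises are independent, the mean square difference of the two corresponding states does not tend to zero.
\end{proof}

\section{Accuracy under nonincreasing gains}

We begin with power-law gains. We then treat all nonincreasing gains, first up to constant factors and then with the exact constant on regular graphs. By Theorem~\ref{thm:reduction}, lower bounds need only be proved for nonsummable gains with $\Phi_d(c)<\infty$, so Lemma~\ref{lem:lower} is available for every agent.

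\begin{theorem}\label{thm:pow}
For every $d\ge1$,
\[
4^{-1/3}d\le\Ppow(d)\le224\,\Lambda\,(d+1).
\]
\end{theorem}

\begin{proof}
For $\mu=\kappa_jc$ with a power-law gain, $\nu=\mu_{2d}\ge\mu_d/2$. Thus \eqref{eq:low1} and \eqref{eq:low2} give $F^3\ge d^3\nu^2\cdot\mu_d^{-2}\ge d^3/4$.

For the upper bound, take $c(k)=v/(1+\tau k)$ with $v=1/(8(d+1)\kappa_{\max})$ and $\tau=(\kappa_{\min}v)^2$. Lemma~\ref{lem:tail} with $t=0$ gives $|\Gamma_{j,r}(k-d)|\le G_k$ for all $r$. Lemma~\ref{lem:holder} then gives $F_d(\kappa_jc)\le28/(\kappa_jv)$.
\end{proof}

The lower bound used the fact that a power law cannot drop sharply between times $d$ and $2d$. Allowing such a drop changes the exponent.

\begin{theorem}\label{thm:mon}
There is a constant $C_\Lambda$, depending only on $\Lambda$, such that for every $d\ge1$,
\[
\max\Bigl\{\frac{d^{3/7}}4,\ \frac{\eta^{4/3}d}{64\Lambda^2}\Bigr\}
\le\Pmon(d)\le C_\Lambda\bigl(d^{3/7}+\eta^{4/3}d\bigr).
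\]
\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound of order $d^{3/7}$.}
Fix an agent and put $\mu=\kappa_jc$, $\nu=\mu_{2d}$, and $F=F_d(\mu)$. If $(d+1)\nu\ge1$, then $F\ge d^3\nu^2\ge d/4$. Otherwise, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:three}
F\ge d^3\nu^2,\qquad F\ge\frac{\mu_d^2}{2\nu},\qquad F\ge\frac1{\mu_d}.
\end{equation}
Multiplying the first inequality by the square of the second and the fourth power of the third gives $F^7\ge d^3/4$. In both cases $F\ge d^{3/7}/4$.

\emph{Step 2: the lower bound of order $\eta^{4/3}d$.}
Put $\Phi=\Phi_d(c)$ and $\sigma=d\kappa_{\max}c(2d)$. By \eqref{eq:low2}, $\Phi\ge d\sigma^2/\Lambda^2$. This settles the case $\sigma\ge\eta^{2/3}/8$, so assume that $\sigma<\eta^{2/3}/8$.

For $0\le k\le2d$, we have $\Gamma_{j,0}(k)=1-\kappa_j\sum_{i=d}^{k-1}c(i)$. Substituting this into \eqref{eq:scalar} gives
\[
\Gamma_{j,0}(3d)=1-m_1\kappa_j+m_2\kappa_j^2,\qquad
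m_1=\sum_{k=d}^{3d-1}c(k),\qquad
m_2=\sum_{k=2d+1}^{3d-1}c(k)\sum_{i=d}^{k-d-1}c(i).
\]
Monotonicity gives $m_2\le d\,c(2d)\,m_1$, so $\kappa_{\max}m_2/m_1\le1/8$. Therefore $g(\kappa)=\kappa-(m_2/m_1)\kappa^2$ satisfies $0\le g(\kappa)\le\kappa$ and $g'(\kappa)\ge1/2$ on $[0,\kappa_{\max}]$. It follows that
\[
\sum_j\omega_j\Gamma_{j,0}(3d)^2=\sum_j\omega_j\bigl(1-m_1g(\kappa_j)\bigr)^2
\ge\frac{\mathrm{Var}_\omega(g(\kappa))}{\sum_j\omega_jg(\kappa_j)^2}\ge\frac{\eta^2}4 .
\]
By \eqref{eq:low3}, the left side is at most $8\sigma\Phi/d+64\sigma^4$. Since $64\sigma^4\le\eta^2/64$, we obtain $\Phi\ge d\eta^2/(64\sigma)\ge\eta^{4/3}d/8$.

\emph{Step 3: a two-level gain.}
Multiplying $A$ by a constant and dividing $c$ by the same constant does not change \eqref{eq:protocol}. We may therefore assume that the minimum in \eqref{eq:eta} is attained at $m=1$. Then
\[
\sum_j\omega_j(1-\kappa_j)^2=\eta^2,\qquad \Lambda^{-1}\le\kappa_j\le\Lambda .
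\]
Choose an integer $1\le\ell\le d$ and a number $v>0$ with $\sigma:=dv\le1/(16\Lambda)$. Put $u=(1-(d-\ell)v)/\ell$, so that $v\le u\le1/\ell$. With $\tau=(v/\Lambda)^2$, define
\begin{equation}\label{eq:twolevel}
c(k)=\begin{cases}
u,&0\le k<d+\ell,\\
v,&d+\ell\le k<3d,\\
v/(1+\tau(k-3d)),&k\ge3d .
\end{cases}
\end{equation}
This gain is nonincreasing, nonsummable, and tends to zero. It also satisfies $\sum_{k=d}^{2d-1}c(k)=1$.

Fix an agent of in-degree $\kappa$. The solution $\Gamma_0$ equals one on $[0,d]$ and decreases to $1-\kappa$ on $[d,2d]$. Hence $|\Gamma_0|\le\Lambda$ on $[0,2d]$, and
\begin{equation}\label{eq:small}
|\Gamma_0(k)|\le|1-\kappa|+\kappa\sigma,\qquad d+\ell\le k\le2d .
\end{equation}
On $[2d,3d]$, it follows that
\[
|\Gamma_0(k)|\le|1-\kappa|+\kappa v\sum_{i=d}^{2d-1}|\Gamma_0(i)|
\le M_0:=2|1-\kappa|+\Lambda^2(\ell v+\sigma^2).
\]
For $r<0$, the solution $\Gamma_r$ vanishes on $[0,r+d]$, and
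\[
\Gamma_r(k)=-\kappa u\Bigl(1-\kappa\sum_{i=r+2d+1}^{k-1}c(i)\Bigr),\qquad r+d<k\le2d .
\]
The last sum lies in $[0,1]$, so $|\Gamma_r|\le\Lambda^2u$ on $[0,2d]$. Consequently,
\[
|\Gamma_r(k)|\le M_1:=\Lambda^2(1+\Lambda\sigma)u,\qquad 0\le k\le3d .
\]

Fix $\delta\in(0,1]$ and put $M=M_1+M_0/\delta$. We choose the scales $s_k$ on three intervals.
\begin{itemize}
\item On $[0,d)$, take $s_k=1/\delta$.
\item On $[d,3d)$, use Lemma~\ref{lem:holder} with $E_k=|\Gamma_0(k-d)|+M_1/\delta$.
\item On $[3d,\infty)$, use Lemma~\ref{lem:holder} with the numbers $MG_k$, where $G_k$ comes from Lemma~\ref{lem:tail} with $t=3d$ and $\nu=\kappa v$. That lemma applies because $(d+1)\kappa v\le2\Lambda\sigma\le1/8$.
\end{itemize}
For $r=0$, these intervals contribute at most $0$, $1$, and $\delta$ to the constraint in \eqref{eq:F}. For $r<0$, they contribute at most $\delta$, $\delta$, and $1$. Multiplying all scales by $1+2\delta$ makes them feasible, and so
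\begin{equation}\label{eq:upper}
F_d(\kappa c)\le(1+2\delta)^2\left[\frac{d\kappa^2u^2}{\delta^2}
+\kappa^2\Bigl(\sum_{k=d}^{3d-1}(c(k)E_k)^{2/3}\Bigr)^3
+\frac{R(2\Lambda\sigma)M^2}{\kappa v}\right].
\end{equation}

\emph{Step 4: the upper bound.}
Take
\[
\delta=1,\qquad \ell=\lceil d^{3/7}\rceil,\qquad \sigma=\frac{\max\{d^{-2/7},\eta^{2/3}\}}{16\Lambda}.
\]
In this step, $O(\cdot)$ hides constants that depend only on $\Lambda$. The first term in the bracket of \eqref{eq:upper} is $O(d^{1/7})$. Since $E_k=O(1)$, the second is
\[
O\bigl((\ell u^{2/3}+dv^{2/3})^3\bigr)=O(\ell+d\sigma^2).
\]
The average of $M^2$ with weights $\omega_j$ is $O(u^2+\eta^2+\ell^2v^2+\sigma^4)$. Here $u^2\le d^{-6/7}$ and $\ell v\le2\sigma d^{-4/7}$, so this average is $O(\sigma^3)$. The average of the third term is therefore $O(\sigma^3/v)=O(d\sigma^2)$. Altogether, $\Phi_d(c)=O(d^{3/7}+\eta^{4/3}d)$, and Theorem~\ref{thm:reduction} completes the proof.
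\end{proof}

\begin{remark}
The inequalities \eqref{eq:three} explain the exponent $3/7$. The state $x_j(0)$ is broadcast again and again during $[d,2d]$, and the first inequality asks for a small gain at the end of this period. The third asks for a large gain at its start, so that $x_j(0)$ is forgotten in few steps. By monotonicity, the gain is then also large before time $d$, which mixes $x_j(-1)$ into the state. This contribution can only be removed from time $2d$ on, when the gain is already small. The second inequality is the cost of that slow removal.
\end{remark}

On regular graphs, the gain \eqref{eq:twolevel} is asymptotically optimal among nonincreasing gains.

\begin{theorem}\label{thm:sharp}
Uniformly over all regular graphs,
\[
\lim_{d\to\infty}\frac{\Pmon(d)}{d^{3/7}}=C_*=\frac75\left(\frac{3^6\,5^{17}}{2^{32}}\right)^{1/7}.
\]
\end{theorem}

\begin{proof}
Normalize the common in-degree to one. For $X,Y>0$, put
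\[
f(X,Y)=(X+Y)^3+\frac{27}8X^{-6}Y^{-3/2}.
\]
For fixed $X+Y$, the second term is smallest when $X=4Y$. With $z=(X+Y)^3$, the function then becomes $z+3^35^{15/2}2^{-15}z^{-5/2}$. This is minimized when $z^{7/2}=3^35^{17/2}2^{-16}$, and its minimum is $7z/5$. Hence $\min f=C_*$.

\emph{Lower bound.} Since $C_*<8$, it suffices to consider nonincreasing nonsummable $\mu$ with $F=F_d(\mu)\le8d^{3/7}$. All error terms below are uniform over such $\mu$. By \eqref{eq:low1} and \eqref{eq:low2},
\[
\mu_d\ge\tfrac18d^{-3/7},\qquad \nu=\mu_{2d}\le\sqrt8\,d^{-9/7}.
\]
Thus $d\nu$, $\nu F$, and $\nu/\mu_d$ tend to zero. By \eqref{eq:low3},
\[
\sum_{k=d}^{2d-1}\mu_k=1-\Gamma_0(2d)=1+o(1).
\]
Each $\mu_k$ in this sum lies in $[\nu,\mu_d]$. On that interval, $z^{2/3}$ lies above its chord, whose slope is $(1+o(1))\mu_d^{-1/3}$. Therefore
\[
\sum_{k=d}^{2d-1}\mu_k^{2/3}\ge d\nu^{2/3}+(1-o(1))\mu_d^{-1/3}.
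\]
Define $X$ and $Y$ by $\mu_d=X^{-3}d^{-3/7}$ and $\nu=Y^{3/2}d^{-9/7}$. Then \eqref{eq:low2} gives
\[
F\ge(1-o(1))f(X,Y)\,d^{3/7}\ge(C_*-o(1))\,d^{3/7}.
\]

\emph{Upper bound.} Let $(X,Y)$ minimize $f$ and fix $\delta\in(0,1]$. For large $d$, use \eqref{eq:twolevel} with
\[
\ell=\lceil X^3d^{3/7}\rceil,\qquad v=Y^{3/2}d^{-9/7}.
\]
Here $\kappa=\Lambda=1$, $\sigma=O(d^{-2/7})$, and $u=(1+o(1))X^{-3}d^{-3/7}$. Since $M_0=O(d^{-4/7})=o(u)$, we have $M=(1+o(1))u$. Moreover, $E_k\le1+o(1)$ on $[d,2d+\ell)$, and \eqref{eq:small} gives $E_k=o(1)$ on $[2d+\ell,3d)$. As $\ell=o(d)$,
\[
\sum_{k=d}^{3d-1}(c(k)E_k)^{2/3}\le(1+o(1))(\ell u^{2/3}+dv^{2/3})=(X+Y+o(1))\,d^{1/7}.
\]
The first term in the bracket of \eqref{eq:upper} is $O(d^{1/7})$, and $R(2\sigma)\to27/8$. Hence
\[
\limsup_{d\to\infty}d^{-3/7}F_d(c)\le(1+2\delta)^2C_* .
\]
Let $\delta\to0$ and apply Theorem~\ref{thm:reduction}.
\end{proof}

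\begin{remark}\label{rem:history}
Suppose that adjacent histories may differ only at time zero. Then only the constraint $r=0$ remains in \eqref{eq:F} and \eqref{eq:exact}, and nonincreasing gains have price one on regular graphs, for every $d$. Indeed, take $\mu_k=1$ on $[0,d]$, $\mu_k=\nu$ on $[d+1,2d]$, and the tail of Lemma~\ref{lem:tail} from $t=2d+1$. Then $\Gamma_0(d+1)=0$, and $|\Gamma_0|\le d\nu$ on $[d+1,2d+1]$. By Lemma~\ref{lem:holder}, the cost is at most
\[
\bigl(1+d\nu^{2/3}+(28d^2\nu)^{1/3}\bigr)^3,
\]
which tends to one as $\nu\to0$. The lower bound $F\ge1$ uses only $r=0$ and remains valid.
\end{remark}

\begin{remark}
The exact condition \eqref{eq:exact} is needed to obtain the exponent $3/7$. The sufficient condition in \cite{WZWZ} takes the maximum over $j$ and $r$ inside the sum over time. It therefore requires $\sum_{k<d}1/s_k\le1$. For a nonincreasing gain, Lemma~\ref{lem:holder} then gives a cost of at least $d^3\mu_d^2$. Together with \eqref{eq:low1}, this gives a cost of at least $d$.
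\end{remark}

\section{Accuracy under pulsed gains}

We now drop monotonicity. Idle periods remove the effect of the delay. The remaining difficulty is that one gain must serve agents with very different in-degrees. By \eqref{eq:low1}, an agent with a small in-degree needs large gains, and these can destabilize \eqref{eq:scalar} for an agent with a large in-degree. The next lemma resolves this conflict.

\begin{lemma}\label{lem:cheb}
There is a sequence $h_0,h_1,\ldots>0$ such that the polynomials $p_l(x)=\prod_{i<l}(1-h_ix)$ satisfy
\[
\sum_{l\ge0}|p_{l+1}(x)-p_l(x)|^{2/3}\le25
\quad\text{and}\quad\lim_{l\to\infty}p_l(x)=0
\qquad\text{for all }0<x\le1 .
\]
\end{lemma}

\begin{proof}
Write $x=\sin^2\vartheta$ with $0<\vartheta\le\pi/2$. For $q=1,2,4,\ldots$ and $0<\alpha<\pi$, define
\[
B_q^\alpha(x)=\frac{\cos(2q\vartheta)-\cos\alpha}{1-\cos\alpha}.
\]
Then $B_1^\alpha(x)=1-x/\sin^2(\alpha/2)$, and the double-angle formula gives
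\[
B_{2q}^\alpha=B_q^{\pi-\alpha/2}\,B_q^{\alpha/2}.
\]
Thus $B_q^\alpha$ is a product of $q$ factors $1-hx$ with $h>0$. As in \cite{LF,AGZ}, order these factors recursively, listing those of $B_q^{\pi-\alpha/2}$ first.

Since $\cos(\pi-\alpha/2)<0$, we have $|B_q^{\pi-\alpha/2}|\le1$ on $[0,1]$. By induction on $q$, every proper initial product of the ordered factors of $B_q^\alpha$ has modulus at most one on $[0,1]$.

Call the ordered list of steps $h$ of $B_q^{\pi/2}=\cos(2q\vartheta)$ the \emph{block of length $q$}. Its steps are the reciprocals of the roots, namely
\[
\sin^{-2}\frac{(2i-1)\pi}{4q}\le\Bigl(\frac{2q}{2i-1}\Bigr)^2,\qquad i=1,\dots,q .
\]
The sequence $(h_l)$ starts with two steps equal to one. It continues with four copies of the block of length $q$, for $q=1,2,4,\ldots$ in turn.

Put $t_q=2q\sqrt x$. Just before the first block of length $q$, the current polynomial is
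\begin{equation}\label{eq:jackson}
\cos^4\vartheta\prod_{\substack{q'=1,2,4,\ldots\\ q'<q}}\cos^4(2q'\vartheta)
=\Bigl(\frac{\sin(2q\vartheta)}{2q\sin\vartheta}\Bigr)^4\le\min\{1,t_q^{-4}\}.
\end{equation}
The same bound holds for $|p_l(x)|$ before every step of these four blocks. Since $|p_{l+1}-p_l|=h_lx|p_l|$ and $\sum_{i\ge1}(2i-1)^{-4/3}\le5/2$, the four blocks contribute at most
\[
4\min\{1,t_q^{-8/3}\}\sum_{i\ge1}\Bigl(\frac{t_q}{2i-1}\Bigr)^{4/3}
\le10\min\{t_q,t_q^{-1}\}^{4/3}.
\]
All $t_q$ belong to a set $\{2^it:i\in\mathbb Z\}$ with $1/2\le t\le1$. Summing two geometric series bounds the total contribution of the blocks by
\[
10\,\frac{t^{4/3}+(2t)^{-4/3}}{1-2^{-4/3}}\le10\,\frac{1+2^{-4/3}}{1-2^{-4/3}}<23.2 .
\]
Here the first inequality follows from convexity in $\log t$. The first two steps contribute at most $1+4^{-2/3}<1.4$. Finally, $p_l(x)\to0$ because $t_q\to\infty$ in \eqref{eq:jackson}.
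\end{proof}

\begin{theorem}\label{thm:all}
Let $D$ be the number of distinct in-degrees. For every $d\ge0$,
\[
1\le\Pall(d)\le\Pall(0)\le\min\{D,\,25^3\}.
\]
Moreover, $\Pall(d)=1$ if and only if the graph is regular.
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:reduction} and \eqref{eq:low1}.

Let $h_0,h_1,\ldots\ge0$ be any sequence such that $p_l(\kappa)=\prod_{i<l}(1-h_i\kappa)$ tends to zero at every in-degree $\kappa_j$. We claim that
\begin{equation}\label{eq:pulse}
\Pall(d)\le\sum_j\omega_j\Bigl(\sum_{l\ge0}|p_{l+1}(\kappa_j)-p_l(\kappa_j)|^{2/3}\Bigr)^3 .
\end{equation}
Fix $T$ and put $t=d+T(d+1)$. Set
\[
c\bigl(d+l(d+1)\bigr)=h_l,\qquad 0\le l<T,
\]
and set $c(k)=0$ at all other times $k<t$. For $k\ge t$, use $c(k)=v/(1+\tau(k-t))$, with $v$ and $\tau$ as in the proof of Theorem~\ref{thm:pow}.

Since $c(k)=0$ for $k<d$, we have $\Gamma_{j,r}(k)=0$ for all $k\ge0$ and $r<0$. The constraints with $r<0$ are thus met at no cost by taking $s_k=1$ for $k<d$. These scales do not enter the constraint $r=0$. By induction,
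\[
\Gamma_{j,0}(k)=p_l(\kappa_j)\quad\text{for } l(d+1)\le k\le d+l(d+1),\quad 0\le l\le T .
\]
Lemmas~\ref{lem:holder} and~\ref{lem:tail} now give
\[
F_d(\kappa_jc)^{1/3}\le\sum_{l<T}|p_{l+1}(\kappa_j)-p_l(\kappa_j)|^{2/3}
+\Bigl(\frac{28\,p_T(\kappa_j)^2}{\kappa_jv}\Bigr)^{1/3}.
\]
Applying Theorem~\ref{thm:reduction} and letting $T\to\infty$ proves \eqref{eq:pulse}.

We use \eqref{eq:pulse} with three choices of $(h_l)$.
\begin{itemize}
\item Take the gain of an admissible design for $d=0$. By Lemma~\ref{lem:lower}, $p_l(\kappa_j)\to0$. By \eqref{eq:variation} and Theorem~\ref{thm:reduction}, the right side of \eqref{eq:pulse} is at most the ratio $V/V_0$ of that design. Hence $\Pall(d)\le\Pall(0)$.
\item Take the reciprocals of the distinct in-degrees in increasing order, followed by zeros. Each $p_l(\kappa_j)$ decreases from one to zero in at most $D$ steps. By concavity, the sum in parentheses is at most $D^{1/3}$.
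\item Take the steps of Lemma~\ref{lem:cheb}, divided by $\kappa_{\max}$. The sum in parentheses is then at most $25$.
\end{itemize}
This proves the stated inequalities, and the case $D=1$ gives price one on regular graphs.

Conversely, suppose that $\Pall(d)=1$. Then there is a sequence of nonsummable gains along which $F_d(\kappa_jc)\to1$ for every $j$. For each agent, the absolute increments $a_k$ of $\Gamma_{j,0}$ satisfy
\[
\sum_ka_k^{2/3}\to1,\qquad 1\le\sum_ka_k\le\bigl(\max_ka_k\bigr)^{1/3}\sum_ka_k^{2/3}.
\]
So the largest increment tends to one, and the sum of all the others tends to zero.

Let $k_*\ge d$ be the first time at which some agent makes its largest increment. After passing to a subsequence, this is a fixed Agent $i$. Then $\Gamma_{j,0}(k_*-d)\to1$ for every $j$, and hence $\kappa_ic(k_*)\to1$. The increment of Agent $j$ at time $k_*$ tends to $\kappa_j/\kappa_i>0$. It must therefore be the largest increment of that agent, so $\kappa_j=\kappa_i$.
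\end{proof}

\begin{remark}
The constant $25^3$ has not been optimized. The Chebyshev pulses depend on the graph only through $\kappa_{\max}$ and the stopping index $T$. To approach the stated bounds, the noise scale is taken very large in idle rounds, which amounts to staying silent. The theorem concerns the limiting error only, and large pulses may cause large transient disagreement.
\end{remark}

\section{Examples}

The numbers in this section are evaluations of the formulas above, not simulations.

We first take the five-agent example of \cite[Section 5]{WZWZ}. There $n=d=1$, $\kappa_j=1$, $\pi_j=1/5$, and $\Delta_H=0.05$. The design is
\[
c(k)=\frac{20}{k+100},\qquad b_j(k)=0.27(k+100)^{0.05},
\]
and its certified privacy level is $\varepsilon\approx1.237$. Formula \eqref{eq:V} gives $V>0.205$, whereas $V_0\approx6.53\times10^{-4}$ at that level. The ratio exceeds $300$.

Now replace the first three gains by $0,1,0$ and keep the rest. Then $\Gamma_{-1}(k)=0$ for $k\ge0$ and $\Gamma_0(k)=0$ for $k\ge2$, so $F_1(c)=1$. With suitable noise scales, the same privacy level is therefore achieved with an error arbitrarily close to $V_0$.

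Next, consider the undirected star with $N\ge3$ agents and unit weights. Its in-degrees are $N-1$ and $1$, and $\eta=1-2/N$. By Theorem~\ref{thm:mon}, the price of nonincreasing gains grows linearly in $d$. Suppose instead that a gain, monotone or not, satisfies the in-degree condition of \cite{WZWZ} at all times, so that $(2d+1)\kappa_{\max}\sup_kc(k)<2$. Applying \eqref{eq:low1} to the leaves gives
\[
\frac V{V_0}\ge\frac{(2d+1)(N-1)^2}{2N}.
\]
In contrast, the two pulses $1/(N-1)$ and $1$ give $\Pall(d)\le2$ for all $N$ and $d$.

\section{Conclusion}

For the protocol \eqref{eq:protocol} on strongly connected digraphs, the accuracy cost of delay depends on the shape of the gain. For a bounded in-degree ratio, it has order $d$ for power laws with exponent at most one, and order $d^{3/7}+\eta^{4/3}d$ for nonincreasing gains. With unrestricted gains, it is bounded by an absolute constant.

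Some questions remain. We have not determined the best absolute constant in Theorem~\ref{thm:all}, or the sharp dependence on $\Lambda$ in Theorem~\ref{thm:mon}. We also do not know whether $\Pall(d)<\Pall(0)$ can occur, in which case delay would improve accuracy. Finally, it would be useful to find the price under a constraint on the convergence time or on the transient disagreement.

\appendix

\section{Proof of Lemma~\ref{lem:lower}}

For the solution $y=\Gamma_r$ under consideration, write
\[
a_k=|y(k+1)-y(k)|=\mu_k|y(k-d)|,\qquad Z_k=\sum_{i\ge k}a_i .
\]
By \eqref{eq:variation}, $\sum_ka_k^{2/3}\le F^{1/3}<\infty$. Hence $\sum_ka_k<\infty$ and $y$ converges. A nonzero limit would force $\sum_k\mu_k<\infty$. Thus $y(k)\to0$, and $|y(k)|\le Z_k$ for all $k\ge0$.

\emph{Proof of \eqref{eq:low1}.} Take $y=\Gamma_0$, which equals one on $[0,d]$. Then $Z:=Z_0=Z_d\ge1$, and
\[
F^{1/3}\ge\sum_ka_k^{2/3}\ge Z^{2/3}\ge1 .
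\]
Put $\bar\mu=\sup_{k\ge d}\mu_k$. The second bound is trivial if $\bar\mu=\infty$. Otherwise $a_k\le\bar\mu Z$ for all $k$, and so
\[
F^{1/3}\ge Z(\bar\mu Z)^{-1/3}\ge\bar\mu^{-1/3}.
\]

\emph{Proof of \eqref{eq:low2}.} The absolute increments of $\Gamma_0$ on $[d,2d)$ are the numbers $\mu_k$. By \eqref{eq:variation}, every feasible $(s_k)$ satisfies
\begin{equation}\label{eq:A1}
\sum_{k=d}^{2d-1}\mu_k^2s_k^2\ge\Bigl(\sum_{k=d}^{2d-1}\mu_k^{2/3}\Bigr)^3\ge d^3\nu^2 .
\end{equation}

Now take $y=\Gamma_{-1}$. This solution vanishes on $[0,d)$ and equals $-\mu_{d-1}$ on $[d,2d]$. Hence
\[
Z:=Z_d=Z_{2d}\ge\mu_{d-1}\ge\mu_d .
\]
For $k\ge2d$ we have $a_k\le\nu Z_{k-d}$. In particular, $a_k\le\nu Z$ for all $k\ge d$. With $\sigma=(d+1)\nu$, it follows that $Z_{k-d}\le Z_{k+1}+\sigma Z$ for $k\ge2d$. Thus $a_k\le\nu(z+\sigma Z)$ whenever $Z_{k+1}\le z\le Z_k$. This interval has length $a_k$, so
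\[
a_k^{2/3}\ge\nu^{-1/3}\int_{Z_{k+1}}^{Z_k}(z+\sigma Z)^{-1/3}\,dz .
\]
Summing over $k\ge2d$ and using \eqref{eq:variation}, we obtain
\begin{equation}\label{eq:A2}
\sum_{k\ge2d}\mu_k^2s_k^2\ge\phi(\sigma)^3\frac{Z^2}\nu\ge\phi(\sigma)^3\frac{\mu_d^2}\nu .
\end{equation}
The index sets in \eqref{eq:A1} and \eqref{eq:A2} are disjoint, so the two bounds can be added.

\emph{Proof of \eqref{eq:low3}.} Take $y=\Gamma_0$ again, and put
\[
\sigma=d\nu\le1/8,\qquad Z=Z_{3d},\qquad U=\max_{2d\le k\le3d}|y(k)| .
\]
On $[d,2d]$, the solution decreases from one to $y(2d)$, so $|y|\le1+U$ there. Hence $a_k\le\nu(1+U)$ on $[2d,3d)$. This gives $U\le Z+\sigma(1+U)$, and therefore
\begin{equation}\label{eq:A3}
U\le2(Z+\sigma).
\end{equation}
On $[3d,4d)$ we have $a_k\le\nu U$, so
\[
Z\le Z_{4d}+\sigma U\le Z_{4d}+Z/4+2\sigma^2 .
\]
If $Z>8\sigma^2$, this implies $Z_{4d}\ge Z/2$. Since $a_k\le\nu Z$ for $k\ge4d$, we then have
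\[
F^{1/3}\ge\sum_{k\ge4d}a_k^{2/3}\ge\frac Z2(\nu Z)^{-1/3},
\]
that is, $Z^2\le8\nu F$. In either case $Z\le\zeta$. The assertions follow from $|y(3d)|\le Z$ and \eqref{eq:A3}. \qed

\section{Proof of Lemma~\ref{lem:tail}}

By linearity, assume that $|y|\le1$ on $[t-d,t]$. Put
\[
\lambda=1-2\sigma,\qquad Q=\frac{1+\sigma}{1-\sigma},\qquad \Pi_k=\prod_{i=t}^{k-1}(1-\lambda\mu_i).
\]
Since $\mu_i\le\nu$ for $i\ge t$, we have $\Pi_k\ge(1-\sigma)\Pi_{k-d}$ and $\Pi_k\ge(1-2\sigma)\Pi_{k-2d}$. We claim that
\begin{equation}\label{eq:B1}
|y(k)|\le Q\,\Pi_k,\qquad k\ge t-d .
\end{equation}
For $k\le t+d$, this holds because $|y(k)|\le1+\sigma$ and $\Pi_k\ge1-\sigma$. Suppose it holds up to some $k\ge t+d$. Then
\[
|y(k)-y(k-d)|\le\sum_{i=k-d}^{k-1}\mu_i|y(i-d)|\le\sigma Q\,\Pi_{k-2d}\le2\sigma Q\,\Pi_k .
\]
Writing $y(k+1)=(1-\mu_k)y(k)+\mu_k(y(k)-y(k-d))$, we get
\[
|y(k+1)|\le Q\,\Pi_k(1-\mu_k+2\sigma\mu_k)=Q\,\Pi_{k+1}.
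\]
This proves \eqref{eq:B1}.

For $\sigma\le1/8$ we have $Q/(1-\sigma)\le1+4\sigma$. Also,
\[
\sum_{i=t}^{k-1}\mu_i\ge\frac\nu\tau\log\bigl(1+\tau(k-t)\bigr).
\]
Hence, for $k\ge t$,
\[
|y(k-d)|\le(1+4\sigma)\Pi_k\le G_k:=(1+4\sigma)\bigl(1+\tau(k-t)\bigr)^{-\lambda\nu/\tau}.
\]
Put $\gamma=\frac23(1+\lambda\nu/\tau)$. Since $\tau\le\nu^2\le\sigma\nu$,
\[
\tau(\gamma-1)=\frac{2\lambda\nu-\tau}3\ge\frac{\nu(2-5\sigma)}3>0 .
\]
Comparison with an integral now gives
\[
\sum_{k\ge t}(\mu_kG_k)^{2/3}
=\bigl((1+4\sigma)\nu\bigr)^{2/3}\sum_{i\ge0}(1+\tau i)^{-\gamma}
\le\bigl((1+4\sigma)\nu\bigr)^{2/3}\Bigl(1+\frac3{\nu(2-5\sigma)}\Bigr).
\]
As $\nu\le\sigma$, the cube of the right side is at most $R(\sigma)/\nu$. \qed

\end{document}
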